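# Syntax Monads for Infinite Terms: Which Finite Effects Survive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decorated traversable monads (DTMs) define operations on syntax by running an applicative effect over the variables of a term. Because every effect is allowed, a term can have only finitely many variable occurrences. We determine which finite effects survive on infinite terms, over any countable signature with a constructor of arity at least two. We impose the DTM laws on a class of applicatives that contains the identity and Boolean conjunction $\mathbf 2$, and is closed under composition and under submonoids of constant applicatives. Among applicatives with finitely many shapes and positions, there is a largest such class for which the usual traversal extends. It consists of those $F$ for which every submonoid of $F\mathbf 2$ has a zero. Within this class, the extension can be Borel exactly when $F\mathbf 2$ is $\mathcal J$-trivial. For example, a six-element monoid that checks whether two variables alternate has a lawful extension to infinite terms, but no Borel one.

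## 1 Introduction

Dunn, Tannen and Zdancewic [8] organize the metatheory of raw syntax around one combinator, $\mathrm{binddt}$. It visits the variables of a term, reads their binding contexts, performs an applicative effect, and substitutes. Its laws are those of a decorated traversable monad, and they yield reusable proofs about substitution, opening and local closure.

Much syntax is infinite, including Böhm trees, unfolded recursive definitions and the terms of infinitary lambda calculi [11]. Such syntax does not form a DTM, since a functor that distributes lawfully over all applicatives is a finitary container [4, 9]. Yet local closure makes sense for infinite terms. One can therefore hope to keep all the laws and give up only some effects. We find exactly which finite effects must go.

**Contributions.** Our results concern *effect classes* (Definition 2.1), which are classes of applicatives with the closure properties listed in the abstract. An applicative is *finite* if it is a container with finitely many shapes and positions. A monoid is *absorptive* if each of its submonoids has a zero.

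- We prove that if the usual traversal extends lawfully to infinite terms over an effect class, then $F\mathbf 2$ is absorptive for every member $F$, finite or not. Conversely, the finite applicatives with this property form an effect class, and we construct a lawful extension for all of them at once (Theorem 3.7).
- We prove that this extension is Borel at every finite $F$ with $F\mathbf 2$ $\mathcal J$-trivial. At any other finite $F$, no lawful extension over any effect class is Borel (Theorem 4.3).

Thus one finite multiplication table sorts each finite applicative into one of three cases.

| The monoid $F\mathbf 2$ | Lawful extension | Examples |
|---|---|---|
| $\mathcal J$-trivial | exists, can be Borel | local closure, Maybe, finite readers, counting up to a threshold |
| absorptive, not $\mathcal J$-trivial | exists, never Borel | checking that two variables alternate |
| not absorptive | does not exist | parity, reporting the first error, one bit of state |

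**Layout.** Section 2 sets up infinite syntax and the restricted laws. Section 3 proves the obstruction and gives the matching construction. Section 4 locates the Borel threshold and returns to substitution. Section 5 discusses earlier work and Section 6 concludes. The appendix proves that the evaluation procedure of Section 3 is deterministic.

We work classically, with endofunctors of $\mathbf{Set}$. Applicatives are presented as lax monoidal functors, with products $\otimes : FA_1\times\dots\times FA_n\to F(A_1\times\dots\times A_n)$ for $n\ge0$. Submonoids contain the unit, and $\langle S\rangle$ is the submonoid generated by $S$.

## 2 Infinite First-order Syntax

Fix a monoid $W$ of binding contexts and a countable signature. Each constructor has a finite arity and assigns an element of $W$ to each argument. For the locally nameless lambda calculus, $W=(\mathbb N,+)$, both arguments of `App` get $0$, and the body of `Lam` gets $1$. We assume throughout that some constructor has arity at least two. Otherwise every term has at most one variable occurrence.

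Let $TA$ be the set of finite and infinite terms with variables in $A$. A *leaf* is a variable occurrence. All other nodes, including constants, are *constructor nodes*. We write $t|_v$ for the subterm at node $v$.

Forming a leaf ($\mathrm{ret}$) and grafting ($\mathrm{join}$) make $T$ a monad [1]. The map $\mathrm{dec}:TA\to T(W\times A)$ pairs each leaf with the product of the contexts on the path to it. This path is finite, so the decorated monad laws of [8] hold leaf by leaf. Only traversal is in question.

### 2.1 Effect Classes

Write $K_M$ for the constant applicative on a monoid $M$, and $\mathbf 2$ for $(\{\top,\bot\},\wedge,\top)$. An applicative $F$ sends a monoid $M$ to a monoid $FM$, and $F\circ K_M=K_{FM}$. Applicative morphisms $K_M\Rightarrow K_N$ are monoid homomorphisms.

**Definition 2.1.** An *effect class* is a class $\mathcal C$ of applicatives that contains $\mathrm{Id}$ and $K_{\mathbf 2}$, is closed under composition, and contains $K_N$ whenever it contains $K_M$ and $N$ is a submonoid of $M$.

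The identity and composites are needed to state the laws, and $K_{\mathbf 2}$ is needed for local closure. Submonoids supply the basic invariant principle: a property of the leaves that holds of the unit and is preserved by products also holds of the result.

**Definition 2.2.** A *$\mathcal C$-traversal* is a family of natural transformations $\mathrm{dist}_F:TF\Rightarrow FT$, for $F\in\mathcal C$, satisfying the following laws. Here $F,G\in\mathcal C$, the map $\alpha:F\Rightarrow G$ is any applicative morphism, $\mathrm{st}:W\times FA\to F(W\times A)$ is the strength, and $c$ is any constructor.

$$
\begin{aligned}
\mathrm{dist}_{\mathrm{Id}}&=\mathrm{id} &&\text{(T1)}\\
\mathrm{dist}_{FG}&=F\,\mathrm{dist}_G\circ\mathrm{dist}_F &&\text{(T2)}\\
\mathrm{dist}_G\circ T\alpha&=\alpha\circ\mathrm{dist}_F &&\text{(T3)}\\
\mathrm{dist}_F\circ\mathrm{ret}&=F\,\mathrm{ret} &&\text{(T4)}\\
\mathrm{dist}_F\circ\mathrm{join}&=F\,\mathrm{join}\circ\mathrm{dist}_F\circ T\,\mathrm{dist}_F &&\text{(T5)}\\
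F\,\mathrm{dec}\circ\mathrm{dist}_F&=\mathrm{dist}_F\circ T\,\mathrm{st}\circ\mathrm{dec} &&\text{(T6)}\\
\mathrm{dist}_F\,c(t_1,\dots,t_n)&=Fc\,(\mathrm{dist}_F\,t_1\otimes\dots\otimes\mathrm{dist}_F\,t_n) &&\text{(T7)}
\end{aligned}
$$

Laws (T1)–(T6) are the DTM axioms of [8] that involve applicatives, restricted to $\mathcal C$. Given (T4) and (T5), law (T7) says exactly that $\mathrm{dist}_F$ is the usual left-to-right traversal on finite terms.

**Definition 2.3.** A *fold* on a monoid $M$ is a map $\beta:TM\to M$ with

$$\beta\circ\mathrm{ret}=\mathrm{id},\qquad \beta\circ\mathrm{join}=\beta\circ T\beta,\qquad \beta\,c(t_1,\dots,t_n)=\beta(t_1)\cdots\beta(t_n).$$

**Lemma 2.4.** *A $\mathcal C$-traversal gives a fold $\mathrm{fold}_M$ for each $K_M\in\mathcal C$. These folds commute with homomorphisms, and $\mathrm{fold}_M(t)$ lies in the submonoid generated by the leaf labels of $t$.*

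*Proof.* By naturality, all components of $\mathrm{dist}_{K_M}$ are the same map $TM\to M$. It is a fold by (T4), (T5) and (T7). Law (T3) gives the second claim, and its instance at the inclusion of a submonoid gives the third. ∎

### 2.2 Finite Applicatives

**Definition 2.5.** An applicative is *finite* if its functor has the form $FA=\sum_{m\in M}A^{P_m}$, with $M$ and every $P_m$ finite.

We write elements as $(m,\varphi)$, with *shape* $\mathrm{sh}(m,\varphi)=m$ and contents $\varphi:P_m\to A$. Elements of $P_m$ are *positions*. The shapes form the monoid $M=F1$. Constants, readers, writers, exceptions and state over finite sets are finite applicatives, and so are composites of finite applicatives.

By the Yoneda lemma, $\otimes$ is determined by maps between positions (compare [15]). Let

$$\pi(a,m,b):P_{amb}\to P_m$$

say where the middle factor is read in a product of three elements with shapes $a,m,b$. The unit and associativity laws give $\pi(1,m,1)=\mathrm{id}$ and

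$$\bigotimes_{i=1}^n(m_i,\varphi_i)=\Big(m_1\cdots m_n,\ p\mapsto\big(\varphi_i(\pi_i\,p)\big)_{i=1}^n\Big),\tag{2.1}$$

where $\pi_i=\pi(m_1\cdots m_{i-1},\,m_i,\,m_{i+1}\cdots m_n)$. Grouping a fivefold product in two ways gives

$$\pi(a',m,b')\circ\pi(a,\,a'mb',\,b)=\pi(aa',m,b'b).\tag{2.2}$$

For a monoid $N$, products in $FN$ are computed by (2.1), followed by multiplication in $N$ at each position.

## 3 Traversals of Infinite Terms

We first find a necessary condition. We then construct folds for the finite monoids that satisfy it, and assemble these folds into traversals.

### 3.1 Obstructions

**Definition 3.1.** A *zero* of a monoid is an element $z$ with $zx=xz=z$ for all $x$. A monoid is *absorptive* if each of its submonoids has a zero. We then write $\mathrm z(S)$ for the zero of $\langle S\rangle$. In particular $\mathrm z(\emptyset)=1$.

Fix a constructor $c$ of arity at least two. For terms over a monoid, put $s\bullet t=c(s,t,1,\dots,1)$, where monoid elements stand for leaves. In the lambda calculus this is application. Define the two infinite combs by

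$$\overrightarrow C(s_0,s_1,\dots)=s_0\bullet\overrightarrow C(s_1,\dots),\qquad \overleftarrow C(s_0,s_1,\dots)=\overleftarrow C(s_1,\dots)\bullet s_0 .$$

**Lemma 3.2.** *If an effect class $\mathcal C$ has a traversal and $K_M\in\mathcal C$, then $M$ is absorptive.*

*Proof.* We derive three facts from Lemma 2.4.

(i) *Every $x\in M$ satisfies $x^{n+1}=x^n$ for all large $n$.* The fold of $\overrightarrow C(x,x,\dots)$ lies in $\langle x\rangle$, so it is some $x^n$. Unfolding the comb once gives $x^n=x\,x^n$.

(ii) *If idempotents $e,f$ satisfy $ef=f$ and $fe=e$, then $e=f$. The same holds if $ef=e$ and $fe=f$.* Suppose the first pair of equations holds with $e\ne f$. Neither element is $1$, and exchanging them is an automorphism $\sigma$ of the submonoid $\{1,e,f\}$. Let $y$ be the fold of $\overrightarrow C(e,f,e,f,\dots)$. The tail of this comb folds to $\sigma y$, so $y=e\,\sigma(y)$. Thus $y$ and $\sigma y$ lie in $\{e,f\}$, where left multiplication by $e$ is the identity. This gives $y=\sigma y$, a contradiction. For the second pair of equations, use $\overleftarrow C$.

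(iii) *Order idempotents by $e\le f$ when $ef=fe=e$. There is no infinite chain $e_0>e_1>\cdots$.* The fold of $\overrightarrow C(e_0,e_1,\dots)$ lies in the semilattice $\{1,e_0,e_1,\dots\}$. For each $n$, unfolding writes it as $e_n$ times another element of that semilattice. So it lies below every $e_n$, which no element of the semilattice does.

Now let $N$ be a submonoid. By (iii), it has a minimal idempotent $e$. Let $x\in N$ and $y=exe$. By (i), some $y^n=y^{n+1}$ with $n\geq1$ is an idempotent below $e$, and so equals $e$. Hence $y=ye=y^{n+1}=e$.

It follows that $ex$ is idempotent, with $e(ex)=ex$ and $(ex)e=e$. By (ii), $ex=e$. Symmetrically $xe=e$, so $e$ is a zero of $N$. ∎

### 3.2 Folds

Let $M$ be finite and absorptive. We prescribe the values of two kinds of infinite term and reduce every term to these. Call the set of constructor nodes of a term its *core*.

**Definition 3.3.** A term $s\in TM$ with nonempty core is *basic* if it is one of the following.

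- A *spine of type $(L,R)$*. Its core is a single infinite branch. For every core node $v$, the labels of $s|_v$ to the left of the branch form the set $L$, and those to the right form $R$. We put $\mathrm{val}(s)=\mathrm z(L)\,\mathrm z(R)$.
- A *bush of type $S$*. For every core node $v$, the subterm $s|_v$ has label set $S$ and contains a node with at least two core children. We put $\mathrm{val}(s)=\mathrm z(S)$.

A subterm at a core node of a basic term is basic of the same type. Every core node has a core child, so absorption gives:

$(\star)$ If each core node of a basic term $s$ is assigned $\mathrm{val}(s)$ and each leaf its label, then each core node is assigned the product of the values of its children.

**Lemma 3.4.** *Each finite absorptive monoid $M$ has exactly one fold $\mathrm{ev}_M$ that agrees with $\mathrm{val}$ on basic terms. These folds commute with homomorphisms.*

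*Proof.* Let $t\Downarrow m$, read "$t$ has value $m$", be the least relation closed under three rules.

- **(V)** $\mathrm{ret}\,m\Downarrow m$.
- **(C)** If $t_i\Downarrow m_i$ for all $i$, then $c(t_1,\dots,t_n)\Downarrow m_1\cdots m_n$.
- **(B)** If $s$ is basic, and $t$ results from replacing each leaf of $s$ by a term that has its label as a value, then $t\Downarrow\mathrm{val}(s)$.

Derivations may branch infinitely but are well founded. Lemma A.1 shows that a term has at most one value.

Suppose $t$ has no value. Replace each maximal subterm that has a value by a leaf carrying that value, obtaining a term $s$. Its core is nonempty, and $t|_v$ has no value at any core node $v$. By (C), every core node has a core child. There are two cases.

- The core below some core node is a single branch. The sets of left and right labels decrease along this branch, so some tail is a spine.
- Every subterm at a core node contains a node with two core children. Then one with a minimal label set is a bush.

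In both cases (B) gives a value to some $t|_v$ with $v$ in the core, a contradiction.

So $\Downarrow$ defines a function $\mathrm{ev}_M$. Rules (V) and (C) give two of the fold laws. By induction on derivations, $s\Downarrow m$ is preserved when each leaf is replaced by a term that has its label as a value. This is the law for $\mathrm{join}$. Another induction shows that any fold $\beta$ agreeing with $\mathrm{val}$ satisfies $\beta(t)=m$ whenever $t\Downarrow m$.

Finally, a homomorphism $h$ satisfies $h(\mathrm z(S))=\mathrm z(hS)$, and $Th$ preserves spines and bushes. Hence $h$ carries derivations to derivations. ∎

### 3.3 From Folds to Traversals

The main difficulty is the composition law (T2), which ties the fold on $N$ to the fold on $FN$. To prove it we need to know the zeros of $FN$.

**Lemma 3.5.** *Let $F$ be finite with $F\mathbf 2$ absorptive. Then $M=F1$ is absorptive, and the following hold.*

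*(a) Let $a,m,b$ lie in a submonoid of $M$ with zero $e$. If $a=e$ or $b=e$, then $\pi(a,m,b)=\pi(e,m,e)$.*

*(b) Let $N$ be finite and absorptive, let $S\subseteq FN$, and put $e=\mathrm z(\mathrm{sh}\,S)$. For $p\in P_e$ define $h^S_p:S\to N$ by $h^S_p(m,\varphi)=\varphi(\pi(e,m,e)\,p)$. Then $\langle S\rangle$ has the zero*

$$\big(e,\ p\mapsto \mathrm z(h^S_pS)\big).$$

*In particular, $FN$ is absorptive.*

*Proof.* The monoid $M$ embeds in $F\mathbf 2$ as the elements whose contents are constantly $\top$.

(a) Fix $p\in P_e$ and any position $q\in P_e$ other than $\pi(e,e,e)\,p$. In $F\mathbf 2$, let $x=(e,\varphi)$, where $\varphi$ is $\bot$ exactly at $q$, and let $y=(e,\top)$. Write $z=\mathrm z(\{x,y\})$ as a product of copies of $x$ and $y$.

Evaluate $xzy$ and $yzy$ at $p$ using (2.1). Every factor except the first and last is read at $\pi(e,e,e)\,p$, and so contributes $\top$. Thus $yzy$ gives $\top$, while $xzy$ gives $\varphi(\pi(1,e,e)\,p)$. Both products equal $z$, so $\pi(1,e,e)\,p\ne q$. Since $q$ was arbitrary, this and the mirror argument give

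$$\pi(1,e,e)=\pi(e,e,e)=\pi(e,e,1).$$

Now (2.2) yields

$$\pi(a,m,e)=\pi(a,m,e)\circ\pi(1,e,e)=\pi(a,m,e)\circ\pi(e,e,e)=\pi(e,m,e).$$

The case $a=e$ is symmetric.

(b) We want a word $w$ over $S$ whose shapes multiply to $e$ and whose letters' images under $h_p^S$ multiply to $\mathrm z(h_p^SS)$, for every $p$. Each of these finitely many requirements is met by some word and survives extension on either side. So we can obtain $w$ by concatenation.

In any word $uwwu'$ over $S$, each letter has a whole copy of $w$ on one side. By (a), at position $p$ a letter of shape $m$ is read at $\pi(e,m,e)\,p$. The product of the word is therefore the displayed element, whatever $u$ and $u'$ are. So that element is a zero of $\langle S\rangle$. ∎

For such an $F$ we now define $\mathrm{dist}_F$. Given $t\in T(FA)$, assign to each node $v$ the shape

$$\mu(v)=\mathrm{ev}_M\big(T\,\mathrm{sh}\,(t|_v)\big).$$

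The shape of a constructor node is the product of the shapes of its children. Hence a position $p\in P_{\mu(\mathrm{root})}$ propagates down the tree along the maps $\pi_i$ of (2.1), giving a position $p_v\in P_{\mu(v)}$ at every node. By (2.2),

$$p_v=\pi(a,\mu(v),b)\,p,\tag{3.1}$$

where $a$ and $b$ are the products of the shapes of the subterms branching off to the left and to the right of the path to $v$.

Let $t@p$ be the term obtained from $t$ by replacing the label $(m,\varphi)$ at each leaf $v$ with $\varphi(p_v)$. Put

$$\mathrm{dist}_F(t)=\big(\mu(\mathrm{root}),\ p\mapsto t@p\big).\tag{3.2}$$

Most of the laws follow from a uniqueness principle. Call a map $D:TX\to G(TA)$ *structural* if $D\,c(t_1,\dots,t_n)=Gc\,(Dt_1\otimes\dots\otimes Dt_n)$ for every constructor $c$.

**Lemma 3.6.** *Let $G$ be finite. If structural maps $D,D':TX\to G(TA)$ agree on leaves and satisfy $\mathrm{sh}\circ D=\mathrm{sh}\circ D'$, then $D=D'$.*

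*Proof.* We show by induction on $d$ that, for all $t$ and $p$, the terms stored at position $p$ of $Dt$ and $D't$ agree at depths less than $d$. For a leaf they are equal. For $t=c(t_1,\dots,t_n)$ both have root $c$. Their $i$th arguments are stored in $Dt_i$ and $D't_i$ at the same position $\pi_i\,p$, because the shapes agree. The induction hypothesis applies to these arguments. ∎

**Theorem 3.7.**

1. *If an effect class $\mathcal C$ has a traversal, then $F\mathbf 2$ is absorptive for every $F\in\mathcal C$.*
2. *The finite applicatives $F$ with $F\mathbf 2$ absorptive form an effect class $\mathcal A$, and (3.2) is an $\mathcal A$-traversal.*

*Hence an effect class of finite applicatives has a traversal if and only if it is contained in $\mathcal A$.*

*Proof.* Part 1 is Lemma 3.2 applied to $F\circ K_{\mathbf 2}=K_{F\mathbf 2}$.

For part 2, Lemma 3.5(b) with $N=G\mathbf 2$ shows that $\mathcal A$ is closed under composition. The other conditions of Definition 2.1 are immediate.

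Naturality, (T1), (T4) and (T7) follow directly from the construction. For (T6), the map $T\,\mathrm{st}\circ\mathrm{dec}$ changes no shapes and hence no positions $p_v$. Also $t@p$ has the same underlying tree as $t$, and hence the same contexts. So both sides of (T6) store $\mathrm{dec}(t@p)$ at $p$.

In each of (T3), (T5) and (T2), the two sides are structural and agree on leaves. By Lemma 3.6, it suffices to compare shapes. For (T3) they agree because $\mathrm{ev}$ commutes with the homomorphism $\alpha_1:F1\to G1$. For (T5) they agree because $\mathrm{ev}\circ\mathrm{join}=\mathrm{ev}\circ T\,\mathrm{ev}$.

For (T2), let $N=G1$, so that $FG$ has shape monoid $FN$. By naturality of $\mathrm{dist}_F$, the comparison of shapes reduces to

$$F\,\mathrm{ev}_N\circ\mathrm{dist}_F=\mathrm{ev}_{FN}.$$

Call the left side $\beta$. It is a fold by (T4), (T5), (T7) and the fold laws of $\mathrm{ev}_N$. By Lemma 3.4, it remains to show $\beta(t)=\mathrm{val}(t)$ for basic $t\in T(FN)$.

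*Bushes.* Let $t$ have type $S$, and put $e=\mathrm z(\mathrm{sh}\,S)$. Every core node has shape $e$. Every leaf has a sibling in the core, so in (3.1) both $a$ and $b$ lie in $\langle\mathrm{sh}\,S\rangle$ and one of them is $e$. By Lemma 3.5(a), $t@p$ is a bush of type $h_p^SS$. By Lemma 3.5(b),

$$\beta(t)=\big(e,\ p\mapsto\mathrm z(h^S_pS)\big)=\mathrm z(S).$$

*Spines.* Let $t$ have type $(L,R)$, and put $e=\mathrm z(\mathrm{sh}\,L)$ and $f=\mathrm z(\mathrm{sh}\,R)$. Every core node has shape $ef$. For $p\in P_{ef}$, let $p'=\pi(1,e,f)\,p$ and $p''=\pi(e,f,1)\,p$.

At a left leaf $v$ of shape $m$, formula (3.1) has $a\in\langle\mathrm{sh}\,L\rangle$ and $b=ef$. By (2.2) and Lemma 3.5(a),

$$p_v=\pi(a,m,ef)\,p=\pi(a,m,e)\,p'=\pi(e,m,e)\,p'.$$

Symmetrically, a right leaf of shape $m$ is read at $\pi(f,m,f)\,p''$. So $t@p$ is a spine of type $(h^L_{p'}L,\ h^R_{p''}R)$, with value $\mathrm z(h^L_{p'}L)\,\mathrm z(h^R_{p''}R)$. By Lemma 3.5(b) and (2.1), this is the entry of $\mathrm z(L)\,\mathrm z(R)$ at $p$. Thus $\beta(t)=\mathrm{val}(t)$. ∎

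**Example 3.8.** Parity and state over two or more values are excluded because $F\mathbf 2$ has a nontrivial group as a submonoid. Exceptions that report the first of two possible errors are excluded because the two errors generate a submonoid without a zero.

The test must use $F\mathbf 2$ and not just $F1$. Take state on one bit, restricted to computations that either leave the bit alone or set it to $1$. Then $F1\cong\mathbf 2$. But for the shape $e$ that sets the bit, $\pi(1,e,e)$ is the identity and $\pi(e,e,e)$ is constant. By Lemma 3.5(a), $F\mathbf 2$ is not absorptive.

**Example 3.9.** Finiteness cannot be dropped from part 2. For the finite powerset applicative $\mathcal P_{\mathrm{fin}}$, the monoid $\mathcal P_{\mathrm{fin}}\mathbf 2$ is a finite semilattice and hence absorptive. Consider the lambda term $\overrightarrow C(x,x,\dots)$ with $x=\{0,1\}$. Its traversal would be a finite set $Z$ with $|Z|=2|Z|$ by (T7), so $Z=\emptyset$. But nonemptiness is an applicative morphism $\mathcal P_{\mathrm{fin}}\Rightarrow K_{\mathbf 2}$, so (T3) and Lemma 2.4 force $Z\neq\emptyset$.

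## 4 The Borel Threshold

The construction of $\mathrm{ev}$ uses transfinite derivations. We now ask when a limit of finite approximations will do instead.

Give $TA$ the usual metric, in which two terms are close when they agree to a large depth. For finite $F$, call $\mathrm{dist}_F$ *Borel* if its component $T(FA)\to\sum_m(TA)^{P_m}$ is Borel measurable for every finite $A$. This allows pointwise limits of continuous maps, iterated through any countable ordinal.

A monoid is *$\mathcal J$-trivial* if distinct elements generate distinct two-sided ideals. A finite $\mathcal J$-trivial monoid is absorptive, since each submonoid is $\mathcal J$-trivial and so has a one-element minimal ideal. We use the standard fact that a finite monoid is $\mathcal J$-trivial if and only if it satisfies $x^{n+1}=x^n$ and $(xy)^n=(yx)^n$ for all large $n$ [12].

For a finite set $I$ of leaves of $t\in TM$, let $t_I$ be the left-to-right product of their labels.

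**Lemma 4.1.** *Let $M$ be finite and $\mathcal J$-trivial. Every $t\in TM$ has a finite set $I_0$ of leaves such that $t_I=\mathrm{ev}_M(t)$ for all finite $I\supseteq I_0$.*

*Proof.* For $X\subseteq M$, put $z=\mathrm z(X)$, and let $Z$ be the submonoid $\{y: yz=zy=z\}$. We need two observations.

First, $Z$ contains every factor of an element of $X$. If $ayb\in X$, then $z=zayb$. So $z$, $za$ and $zay$ generate the same ideal and are equal, which gives $zy=z$. Symmetrically $yz=z$.

Second, suppose a word over $Z$ splits into $|M|$ segments that each contain all of $X$. Then its product is $z$. Indeed, two of the $|M|+1$ prefix products at segment boundaries coincide, say with value $q$. By $\mathcal J$-triviality, all prefix products between them equal $q$. So $qx=q$ for all $x\in X$, whence $q=qz=z$. The rest of the word is absorbed.

Now induct on the derivation of $t\Downarrow m$. Rules (V) and (C) are immediate. In rule (B), let $t$ arise from a basic term $s$ by grafting terms $t_i$ with values $m_i$. By induction, each $t_i$ has a suitable finite set $I_i$. In particular, every label in $t_i$ is a factor of $m_i$.

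If $s$ is a bush of type $S$, choose $|M|$ pairwise incomparable core nodes. Below each, choose finitely many leaves whose labels exhaust $S$. Let $I_0$ be the union of the sets $I_i$ at the chosen leaves. For $I\supseteq I_0$, each chosen $t_i$ contributes $m_i$ to $t_I$, and every other $t_i$ contributes an element of $Z$, taken with $X=S$. The second observation gives $t_I=\mathrm z(S)$.

If $s$ is a spine of type $(L,R)$, every element of $L$ occurs infinitely often on the left, and every element of $R$ on the right. Applying the same argument to each side gives $t_I=\mathrm z(L)\,\mathrm z(R)$. ∎

For every other finite monoid, the laws force a fold to compute iterated limits of every countable rank.

**Lemma 4.2.** *Let $\mathcal C$ be an effect class with a traversal. If $K_M\in\mathcal C$, where $M$ is finite and not $\mathcal J$-trivial, then $\mathrm{fold}_M$ is not Borel.*

*Proof.* By Lemma 3.2, $M$ is absorptive, so it satisfies $u^{n+1}=u^n$ for some $n\geq1$. Since $M$ is not $\mathcal J$-trivial, there are $x,y$ for which the idempotents $e=(xy)^n$ and $f=(yx)^n$ differ. Put

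$$E_{00}=e,\qquad E_{01}=ex=xf,\qquad E_{10}=ye=fy,\qquad E_{11}=f.$$

Then $E_{ij}E_{jk}=E_{ik}$ for all $i,j,k$. Also $E_{01}\neq E_{00}$. Otherwise $ef=e$ and $f=E_{10}e$, so $fe=f$, and the submonoid $\{1,e,f\}$ would have no zero.

Call a function $g:\{0,1\}^{\mathbb N}\to\{0,1\}$ *representable* if there are continuous maps $t,\bar t:\{0,1\}^{\mathbb N}\to TM$ such that, for all $\xi$,

$$\mathrm{fold}_M\,t(\xi)=E_{0,g(\xi)},\qquad \mathrm{fold}_M\,\bar t(\xi)=E_{g(\xi),0}.$$

Continuous functions are representable by single leaves. Suppose $g_k\to g$ pointwise, and $t_k,\bar t_k$ represent $g_k$. Suppressing $\xi$, define

$$t=\overrightarrow C(t_0,\ \bar t_0\bullet t_1,\ \bar t_1\bullet t_2,\ \dots),\qquad \bar t=\overleftarrow C(\bar t_0,\ \bar t_1\bullet t_0,\ \bar t_2\bullet t_1,\ \dots).$$

These maps are continuous, since each finite depth involves only finitely many $t_k$ and $\bar t_k$.

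Fix $\xi$. The arguments of the first comb fold to

$$E_{0,g_0},\ E_{g_0,g_1},\ E_{g_1,g_2},\ \dots,$$

and this sequence is eventually constant at $E_{g,g}$. By the law for $\mathrm{join}$, we may replace the arguments by these values. By Lemma 2.4, a late tail then folds to $1$ or $E_{g,g}$. The finite product before it telescopes to $E_{0,g}$. So $t$ folds to $E_{0,g}$, and symmetrically $\bar t$ folds to $E_{g,0}$. Thus $g$ is representable.

By the monotone class theorem, the indicator of every Borel subset of Cantor space is representable. Hence every such set is a continuous preimage of the single set $\mathrm{fold}_M^{-1}(E_{01})$. If this set were Borel, it would have some countable rank, which would bound the rank of every Borel subset of Cantor space. But those ranks are unbounded among the countable ordinals [10, Theorem 22.4]. ∎

**Theorem 4.3.** *Let $F$ be a finite applicative.*

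1. *If $F\mathbf 2$ is $\mathcal J$-trivial, then $F\in\mathcal A$, and the map $\mathrm{dist}_F$ of (3.2) is Borel.*
2. *Otherwise $\mathrm{dist}_F$ is not Borel in any traversal of any effect class containing $F$.*

*The applicatives in case 1 form the largest effect class of finite applicatives that has a Borel traversal.*

*Proof.* In case 1, $M=F1$ embeds in $F\mathbf 2$ and so is $\mathcal J$-trivial. By Lemma 4.1, $\mathrm{ev}_M$ is the pointwise limit of the continuous maps that multiply the leaves of depth at most $d$. So each shape $\mu(v)$ is a Borel function of the term. Up to depth $d$, the output of (3.2) is determined by the input up to depth $d$ and by the shapes $\mu(v)$ at those nodes. Hence $\mathrm{dist}_F$ is Borel.

In case 2, note that $\mathrm{fold}_{\mathbf 2}$ is the same in every traversal. It is $\top$ if all leaves are $\top$, by Lemma 2.4. It is $\bot$ if some leaf is $\bot$, by unfolding along the path to that leaf. So it is Borel. By (T2),

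$$\mathrm{fold}_{F\mathbf 2}=F\,\mathrm{fold}_{\mathbf 2}\circ\mathrm{dist}_F.$$

A Borel $\mathrm{dist}_F$ would therefore contradict Lemma 4.2.

For the last claim, only closure under composition needs proof. If $F$ and $G$ are in case 1, then $FG\in\mathcal A$, and $\mathrm{dist}_{FG}$ is Borel by (T2). So $FG$ is not in case 2. ∎

**Example 4.4.** Let $B$ be the Brandt monoid, consisting of the four $2\times2$ matrix units $E_{ij}$ together with $0$ and $1$. Send a variable `lock` to $a=E_{01}$, a variable `unlock` to $b=E_{10}$, and every other variable to $1$. A finite term folds to a nonzero element exactly when its occurrences of `lock` and `unlock` alternate.

The submonoids of $B$ that omit $0$ are $\{1\}$, $\{1,E_{00}\}$ and $\{1,E_{11}\}$, so $B$ is absorptive. It is not $\mathcal J$-trivial, since $E_{00}$ and $E_{11}$ generate the same ideal. Thus $K_B$ has a lawful extension to infinite terms, and none is Borel.

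Every such extension also sees more than the sequence of leaves. The lambda terms

$$\overrightarrow C(a\bullet b,\ a\bullet b,\ \dots)\qquad\text{and}\qquad a\bullet\overrightarrow C(b\bullet a,\ b\bullet a,\ \dots)$$

both have leaves $abab\cdots$, but they must fold to $E_{00}$ and $E_{01}$ respectively. On finite terms, folds depend only on the leaf sequence.

### 4.1 Substitution Metatheory

For $F\in\mathcal A$ and $f:W\times A\to F(TA')$, put

$$\mathrm{binddt}_F\,f=F\,\mathrm{join}\circ\mathrm{dist}_F\circ Tf\circ\mathrm{dec}.$$

Lemma A.1 of [8] derives the four Kleisli laws for this combinator from the DTM axioms. Its calculation uses those axioms only at the applicatives appearing in the law being proved. So all four laws hold on infinite terms for applicatives in $\mathcal A$, as does every consequence derived from them using only those applicatives.

Substitution and opening use $\mathrm{Id}$. Local closure and the test that a given atom is fresh use $K_{\mathbf 2}$. All of these fall under case 1 of Theorem 4.3. Collecting the free variables into a list or a finite set, or counting them in $\mathbb N$, is excluded by Lemma 3.2.

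## 5 Related Work

DTMs and their Kleisli presentation are due to Dunn, Tannen and Zdancewic [8]. Bird et al. [4] and Jaskelioff and O'Connor [9] showed that traversability by all applicatives forces finiteness. Theorem 3.7 identifies exactly which finite applicatives are responsible in the case of syntax.

The closest work on infinite traversals is by Bazerman [3]. He works with guarded recursion in Haskell and obtains productive traversals for *predictable* applicatives, those that commute suitably with the later modality. Productivity excludes Maybe, while a lazy stateful traversal may leave its final state undefined. We ask instead for total functions on sets that respect substitution, with no computability requirement. The resulting boundary admits Maybe and excludes state.

Adsul, Sarkar and Sreejith [2] extended Simon's theorem on $\mathcal J$-trivial monoids [14] to countable words. Their infinite product is determined by finite subwords. For constant $\mathcal J$-trivial applicatives, the existence of a fold is therefore essentially their result, and Lemma 4.1 shows that our construction recovers it. The segment argument in that lemma is standard in this theory. The new points here are the converse bounds, the larger class that trees allow, and the laws for nonconstant applicatives. Finite absorptive monoids are known in semigroup theory as aperiodic block groups [13].

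Our evaluation relation follows the method of evaluation trees used for countable words by Carton, Colcombet and Puppis [7]. Blumensath [5] develops evaluations for the general problem of expanding a tree algebra to larger classes of trees. Our problem asks for expansions of a whole class of monoids that are coherent under homomorphisms and applicative functors.

Bojańczyk and Klin [6] showed that a sort-wise finite algebra of infinite trees can recognize a nonregular language. There the infinite product is chosen to be complicated. In Lemma 4.2, the finite multiplication table forces every lawful choice to be non-Borel.

## 6 Conclusion and Future Work

Over effect classes of finite applicatives, the DTM laws extend to infinite terms exactly when every $F\mathbf 2$ is absorptive. They extend by Borel maps exactly when every $F\mathbf 2$ is $\mathcal J$-trivial.

We have not classified infinite applicatives. For them, absorptivity remains necessary, but Example 3.9 shows that it is not sufficient. Nor do we claim that the traversal (3.2) is unique. Finally, Lemma 3.2 uses combs growing in both directions, so mixed inductive and coinductive syntax that allows only one direction may support more effects.

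## A Appendix

**Lemma A.1.** *Over a finite absorptive monoid, every term has at most one value under rules (V), (C) and (B).*

*Proof.* If (B) derives a value for $t$ from a basic term $s$, it derives the same value for $t|_v$ at every core node $v$ of $s$. Together with $(\star)$, this gives an inversion property: whenever $c(t_1,\dots,t_n)\Downarrow m$, the terms $t_i$ have values whose product is $m$.

We show by induction on the derivation of $t\Downarrow y$ that $t$ has no other value. Only (V) applies to a leaf. If the last rule is (C), the claim follows from inversion and the induction hypothesis.

Suppose the last rule is (B), with basic term $s$, label set $S$ and $y=\mathrm{val}(s)$. The induction hypothesis says:

(H) If $v$ is a leaf of $s$, then the only value of $t|_v$ is its label in $s$.

By a second induction, on the derivation of $t|_v\Downarrow y'$, we prove that $y'=y$ for every core node $v$ of $s$. If that derivation ends in (C), this follows from (H), the second induction hypothesis and $(\star)$.

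Otherwise it ends in (B), with a basic term $s'$, label set $S'$ and $y'=\mathrm{val}(s')$. Let $U$ and $U'$ be the cores of $s|_v$ and $s'$, viewed as sets of nodes of $t|_v$. Both contain the root and are closed under taking parents. We have three facts.

1. A leaf of $s'$ that lies in $U$ has label $y$, by the second induction hypothesis.
2. A leaf of $s|_v$ that lies in $U'$ has label $y'$, by (H), since the subterm of $t$ there has value $y'$.
3. A leaf of both terms has the same label in both, by (H).

These facts are symmetric in the two basic terms.

If $U\not\subseteq U'$, then a node of least depth in $U\setminus U'$ is a leaf of $s'$, so $y\in S'$. If $U\subseteq U'$, then every leaf of $s|_v$ falls under fact 2 or 3, so $S\subseteq S'\cup\{y'\}\subseteq\langle S'\rangle$. In both cases $y\in\langle S'\rangle$. Symmetrically $y'\in\langle S\rangle$, and $y'\in S$ if $U'\not\subseteq U$.

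Up to symmetry, three cases remain.

*Both terms are bushes.* Then $y$ is the zero of $\langle S\rangle$ and $y'$ is the zero of $\langle S'\rangle$, so $y=yy'=y'$.

*The term $s$ is a spine of type $(L,R)$ and $s'$ is a bush.* Then $U'\not\subseteq U$, so $y'\in L\cup R$. Since $y=\mathrm z(L)\,\mathrm z(R)$, either $y'y=y$ or $yy'=y$. Both products equal $y'$, because $y\in\langle S'\rangle$.

*Both terms are spines, of types $(L,R)$ and $(L',R')$.* If $U=U'$, then $s|_v=s'$ by fact 3. Otherwise the two branches separate at some node, say with $U$ to the left of $U'$. Fact 1 gives $y\in L'$, so $yy'=y'$. Fact 2 gives $y'\in R$, so $yy'=y$.

In every case $y'=y$. ∎
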